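\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\err}{\mathrm{err}}

\title{\uppercase{Refinement by the Universal Prediction variance stops adapting}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive designs are meant to spend simulations where the response is hard to predict. The UP-SMART algorithm does so by maximizing the Universal Prediction (UP) variance, a weighted variance of the leave-one-out sub-models, plus a small multiple of the distance to the design. We ask where its points go in the long run.

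For Mat\'ern kriging, the answer is that they fill the space uniformly. With a fixed smoothing parameter, in every dimension $p\ge2$ and for every bounded function, continuous or not, UP-SMART is asymptotically the farthest-point algorithm. The upper limit of its mesh ratio is $2$, the least possible value. It follows that the surrogate converges in $L^2$ for every continuous function. Outside the native space, the UP standard deviation is infinitely often smaller than the true error by a factor of nearly $n^{1/2+1/p}$. We also treat the design-dependent smoothing parameter used in practice, for H\"older functions.
\end{abstract}

\textbf{keywords} Surrogate models, Sequential design, Cross-validation, Kriging, Quasi-uniformity

\section{Introduction}

A surrogate model $\hat s_n$ approximates a costly function $s$ from $n$ evaluations. With a fixed covariance, the kriging variance ignores the responses, so a design that maximizes it cannot react to a front or a singularity of $s$. Cross-validation is a popular way to bring the responses back into the choice of the points \cite{jin,aute,legratiet}. Its known weakness is a tendency to produce clusters \cite{jin,aute}.

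Ben Salem, Roustant, Gamboa and Tomaso \cite{up} gather the leave-one-out predictions at a point into a weighted empirical measure, the UP distribution. Their refinement algorithm, UP-SMART, maximizes its variance plus a distance term with a small coefficient. They test it numerically. Their convergence theorem concerns a companion optimization algorithm, and to our knowledge nothing has been proved about the designs or the surrogates that UP-SMART produces.

Theory is available for other sequential rules. Bect et al.\ \cite{bect} prove the consistency of stepwise uncertainty reduction when $s$ is drawn from the Gaussian prior. Santin et al.\ \cite{santin} obtain optimal rates for greedy rules driven by the true residual, when $s$ lies in the native space of the kernel. For rougher functions, the usual route is to forbid clusters by a constraint. Wenzel et al.\ \cite{wsh} restrict the search to points of large kriging variance. Pronzato and Zhigljavsky \cite{pz} and Zhu and Li \cite{zhu} restrict it to points far from the design. On designs already known to be quasi-uniform, Ehring et al.\ \cite{ehring} prove $L^2$ convergence for all continuous functions, and Wenzel \cite{wenzel} infers smoothness from convergence rates. None of this applies directly to UP-SMART, which may place a point arbitrarily close to an earlier one.

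In this paper, we show that UP-SMART needs neither a constraint nor a regular function to become space-filling. The distance term eventually prevails, however small its coefficient and even along a discontinuity of $s$. This gives a convergence guarantee, and it also shows that the adaptivity of the method is transient.

Section \ref{sec:not} fixes the setting. Section \ref{sec:main} describes the designs, and Section \ref{sec:acc} the accuracy of the surrogate and of the UP variance. Section \ref{sec:conc} discusses the scope of the results. The proofs are collected in Section \ref{sec:proofs}.

\section{Background and notations}\label{sec:not}

\subsection{General notation}

The domain $\X\subset\R^p$ is compact and convex, with nonempty interior and diameter $\Delta$. We observe $s:\X\to\R$ on nested designs $X_n=\{x_1,\dots,x_n\}$ of distinct points. Let $\underline d_{X_n}(x)$ be the Euclidean distance from $x$ to $X_n$, and put
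\[
h_n=\max_{\X}\underline d_{X_n},\qquad d_n=\underline d_{X_n}(x_{n+1}),\qquad q_n=\tfrac12\min_{i<j\le n}|x_i-x_j|.
\]
Thus $h_n$ is the fill distance and $h_n/q_n$ the mesh ratio. We always have $d_n\le h_n$, and equality at every step defines the farthest-point algorithm. Every nested sequence satisfies $\limsup h_n/q_n\ge2$ \cite[Theorem 1.1]{pz}. We also set $\bar d(X_n)=\max_i\min_{j\ne i}|x_i-x_j|$.

Positive constants $c,C$, and those implicit in $\asymp$, may depend on all the data of a run, but not on the step.

\subsection{Kriging}

Fix a non-integer $\nu>0$ and let $m=\nu+p/2$. The covariance is $K(x)=\int e^{ix\cdot\xi}S(\xi)\,d\xi$, where $S$ is even, of class $C^1$, and
\begin{equation}\label{eq:S}
S(\xi)\asymp(1+|\xi|)^{-2m},\qquad|\nabla S(\xi)|\le C(1+|\xi|)^{-2m-1}.
\end{equation}
This covers the Mat\'ern kernels of smoothness $1/2,3/2,5/2,\dots$, with any geometric anisotropy. The native space $(H,\|\cdot\|)$ is the Sobolev space $H^m(\R^p)$ with an equivalent norm.

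The trend space $\T$ is $\{0\}$ (simple kriging) or the constants (ordinary kriging). We extend the inner product to $H+\T$ by ignoring the constant part. If $\mu$ is a finite signed measure on $\X$ that annihilates $\T$, then
\begin{equation}\label{eq:rep}
\langle K*\mu+b,u\rangle=\mu(u)\qquad(b\in\T,\ u\in H+\T).
\end{equation}
Let $\mathcal S_n$ be the space of these functions $K*\mu+b$ with $\mu$ carried by $X_n$. The master model $\hat s_n=\mathcal I_ns$ is the interpolant of $s$ in $\mathcal S_n$. By \eqref{eq:rep}, $\mathcal S_n$ is orthogonal to the functions vanishing on $X_n$, so $\hat s_n$ is the interpolant of least norm. The sub-model $\hat s_{n,-i}$ is built in the same way without $x_i$.

We measure the regularity of $s$ by
\[
e_n(s)=\inf_{f\in H}\Big(\sup_\X|s-f|+n^{-m/p}\|f\|\Big).
\]
This quantity is bounded when $s$ is bounded, and tends to $0$ when $s$ is continuous. If $s$ is H\"older with exponent $\kappa\in(0,1]$, $\kappa<m$, mollifying a compactly supported extension at scale $t\le1$ gives $f$ with
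\begin{equation}\label{eq:moll}
\sup_\X|s-f|\le Ct^\kappa,\qquad\|f\|\le Ct^{\kappa-m}.
\end{equation}
In that case $e_n(s)\le Cn^{-\kappa/p}$.

\subsection{The UP variance and UP-SMART}

Given a smoothing parameter $\rho_n>0$, the UP distribution at $x$ \cite{up} gives to $\hat s_{n,-i}(x)$ the mass
\[
w_{i,n}(x)=\frac{1-e^{-|x-x_i|^2/\rho_n^2}}{\sum_{j\le n}\big(1-e^{-|x-x_j|^2/\rho_n^2}\big)}.
\]
Its variance is denoted by $\hat\sigma_n^2(x)$. We consider the two choices made in \cite{up}: a fixed $\rho_n=\rho$, used there for the theory, and $\rho_n=\bar d(X_n)$, recommended there for practice.

\begin{definition}
Let $\delta>0$. A run of UP-SMART starts from any design of $n_0\ge2$ points and takes
\[
x_{n+1}\in\arg\max_{x\in\X}\big(\hat\sigma_n^2(x)+\delta\,\underline d_{X_n}(x)\big),\qquad n\ge n_0.
\]
For $0<\eta<1$, step $n\ge n_0$ is $\eta$-adaptive if $d_n<(1-\eta)h_n$.
\end{definition}

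The criterion is continuous, and it vanishes exactly on $X_n$. Hence runs exist and never repeat a point. Our results hold for every $\delta>0$ and every run.

\section{The designs of UP-SMART}\label{sec:main}

\subsection{Overview}

On a regular design, one expects only a few sub-models to differ from $\hat s_n$ at a given point, and each has a weight $O(1/n)$. The UP variance should then be negligible. This heuristic assumes what has to be proved. Inside a cluster the weights need not be $O(1/n)$. Moreover, for rough $s$, close points make $\|\hat s_n\|$ very large, which could inflate the variance and attract more points.

To rule out this feedback we need estimates that hold on all designs. The first one says that the sub-models cannot all be far from the master model.

\begin{lemma}\label{lem:bessel}
There is $C$, depending only on $K$ and $\X$, such that for all designs with $n\ge2$ and all responses,
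\[
\sum_{i=1}^n\|\hat s_n-\hat s_{n,-i}\|^2\le C\|\hat s_n\|^2.
\]
\end{lemma}

We then show that each adaptive step forces the sub-models to move, by an amount that grows as $d_n$ decreases, and that their total motion is limited. This yields the optimal order of the fill distance.

\begin{proposition}\label{prop:fill}
Assume that
\begin{itemize}
\item[(a)] $s$ is H\"older, and $\rho_n$ is fixed or equal to $\bar d(X_n)$; or
\item[(b)] $s$ is bounded, $p\ge2$, and $\rho_n$ is fixed.
\end{itemize}
Then $h_n\asymp n^{-1/p}$ and $\|\hat s_n\|\le Cn^{m/p}e_n(s)$.
\end{proposition}

\subsection{Fixed smoothing parameter}

\begin{theorem}\label{th:fixed}
Let $\rho_n$ be fixed. Let $s$ be bounded if $p\ge2$, and H\"older if $p=1$. Then, for every $\beta<1$,
\[
\max_\X\hat\sigma_n\le Cn^{-\beta/p}e_n(s),\qquad\frac{d_n}{h_n}=1-O(n^{-\beta/p}),\qquad\limsup_{n\to\infty}\frac{h_n}{q_n}=2.
\]
In particular, for every $\eta$, only finitely many steps are $\eta$-adaptive.
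\end{theorem}

Since no point is repeated, the case $p\ge2$ includes any bounded sequence of responses, even one chosen by an adversary who watches the run.

\subsection{Design-dependent smoothing parameter}

\begin{theorem}\label{th:var}
Let $\rho_n=\bar d(X_n)$, $p\ge1$, and let $s$ be H\"older with exponent $\kappa$. Then $\max_\X\hat\sigma_n\le Ce_n(s)$, and for every $\eta$ only $o(n)$ of the first $n$ steps are $\eta$-adaptive. If $\kappa>1/2$, then $d_n/h_n\to1$ and $\limsup h_n/q_n=2$.
\end{theorem}

\section{Accuracy and calibration}\label{sec:acc}

For measurable $s$, let $\err_n=\|s-\hat s_n\|_{L^2(\X)}$.

\begin{corollary}\label{cor}
In the setting of either theorem, $\err_n\le Ce_n(s)$. Hence $\err_n\to0$ if $s$ is continuous. In the setting of Theorem \ref{th:fixed}, we also have:
\begin{itemize}
\item[(i)] If $\err_n=O(n^{-r/p})$ with $0<r\le m$, then $s\in H^{r'}(\X)$ for all $r'<r$.
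\item[(ii)] If $s\notin H^m(\X)$ and $\beta<1$, then for infinitely many $n$
\[
\|\hat\sigma_n\|_{L^2(\X)}\le n^{-1/2-\beta/p}\,\err_n.
\]
\end{itemize}
\end{corollary}

Membership in Sobolev spaces is understood up to null sets. The convergence statement and (i) are the counterparts, for UP-SMART, of the results of \cite{ehring,wenzel} on quasi-uniform designs. By (i), a local defect of smoothness limits the global rate. For instance, if $s$ is the indicator of a half-space whose boundary meets the interior of $\X$, the error is not $O(n^{-r/p})$ for any $r>1/2$. By (ii), multiplying the UP variance by $n$, as in the jackknife, does not turn it into an error estimate.

\section{Conclusion}\label{sec:conc}

With kriging, the distance term of UP-SMART determines the long-run behaviour of the algorithm. The method is therefore consistent far outside the native space, but it does not keep refining near singularities. Lasting adaptivity would require a change in the balance between the two terms as $n$ grows.

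Our statements are asymptotic. We do not bound the length of the adaptive phase, so they do not conflict with the gains observed in \cite{up} for small budgets. We assume a fixed covariance satisfying \eqref{eq:S}. Re-estimated length-scales, tensor-product kernels and integer $\nu$ are not covered. Neither are non-H\"older functions when $p=1$ or $\rho_n=\bar d(X_n)$.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Counting the first step in the initial design, we assume $n_0\ge3$. Fix a smooth $\chi$, supported in the open unit ball and equal to $1$ on $B(0,1/2)$. Let $\chi_{z,t}=\chi((\cdot-z)/t)$. We use the following facts, for $u\in H+\T$.

\begin{itemize}
\item[(S1)] If $P$ is the Taylor polynomial of degree $\lfloor\nu\rfloor$ of $u$ at $z$, then $|u(x)-P(x)|\le C\|u\||x-z|^\nu$. If $u$ has a zero, then $\sup|u|\le C\|u\|$.
\item[(S2)] For $t\le2\Delta$, $\|\chi_{z,t}u\|\le C(\|u\|+t^{-\nu}\sup_{B(z,t)}|u|)$.
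\item[(S3)] If no point lies in more than $N$ supports of functions $\phi_i\in H$, then $\|\sum\phi_i\|^2\le CN\sum\|\phi_i\|^2$.
\item[(S4)] If a finite set $Y\subset\X$ has a small enough fill distance $h$, then
\[
\|u\|_{L^2(\X)}\le C\big(h^m\|u\|+\max_Y|u|\big),\qquad\sup_\X|u|\le C\big(h^\nu\|u\|+\max_Y|u|\big).
\]
\end{itemize}
Fact (S1) is the Sobolev embedding, as $\nu$ is not an integer. Fact (S2) follows by scaling from $\|\chi u\|_{H^m}\le C(|u|_{H^m(B(0,1))}+\|u\|_{L^2(B(0,1))})$. Fact (S3) is the Cauchy--Schwarz inequality inside the Sobolev--Slobodeckij integrals, where at most $2N$ terms are nonzero. Fact (S4) is the sampling inequality of \cite{alt}.

Let $\ell_{n,i}\in\mathcal S_n$ equal $1$ at $x_i$ and $0$ on the rest of $X_n$. Put
\[
\lambda_{n,i}=\|\ell_{n,i}\|,\quad u_{n,i}=\ell_{n,i}/\lambda_{n,i},\quad\alpha_{n,i}=\langle\hat s_n,u_{n,i}\rangle,\quad g_{n,i}=\hat s_n-\hat s_{n,-i}.
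\]
The function $g_{n,i}\in\mathcal S_n$ vanishes on $X_n\setminus\{x_i\}$, and $\hat s_{n,-i}\perp u_{n,i}$. Hence $g_{n,i}=\alpha_{n,i}u_{n,i}$, a form of Dubrule's formula \cite{dubrule}, and
\begin{equation}\label{eq:var}
\hat\sigma_n^2=\tfrac12\sum_{i,j}w_{i,n}w_{j,n}(g_{n,i}-g_{n,j})^2\le\sum_iw_{i,n}\alpha_{n,i}^2u_{n,i}^2.
\end{equation}
We measure clustering by $D_n=\sum_{k=1}^{n-1}d_k^{-2\nu}$.

\begin{lemma}\label{lem:D}
For $f\in H$, $\|\hat s_n\|\le\|f\|+CD_n^{1/2}\sup_\X|s-f|$. If $n\ge3$ and at least half of $X_n$ lies in a ball of radius $r$, then $D_n\ge cn^{2m/p}r^{-2\nu}$.
\end{lemma}

\begin{proof}
Let $r_i$ be the distance from $x_i$ to a nearest neighbour $x_j$ in $X_n$. Interpolating with the disjoint bumps $\chi_{x_i,r_i/2}$ gives, for any function $v$,
\begin{equation}\label{eq:bump}
\|\mathcal I_nv\|^2\le C\sum_iv(x_i)^2r_i^{-2\nu}.
\end{equation}
If $j<i$ then $r_i=d_{i-1}$, and if $j>i$ then $r_i\ge d_{j-1}$. A point is a nearest neighbour of boundedly many others, since it sees them under mutual angles of at least $\pi/3$. So $\sum r_i^{-2\nu}\le CD_n$, and we take $v=s-f$.

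The points $x_{k+1}$ with $d_k\ge t$ are $t$-separated, so at most $(1+2r/t)^p$ of them lie in the ball. For large $n$ and a suitable $t=Crn^{-1/p}$, this leaves at least $n/5$ indices $k<n$ with $d_k<t$. As $2m/p=1+2\nu/p$, the bound follows. For bounded $n$, two points in the ball suffice.
\end{proof}

In particular $D_n\ge cn^{2m/p}$. By a volume argument, $h_n\ge cn^{-1/p}$.

\subsection{Proof of Lemma \ref{lem:bessel}}

Cutting off Lagrange functions is a standard tool on quasi-uniform sets \cite{hnw}. Here we replace quasi-uniformity by a dimension count on Taylor polynomials, in the spirit of Whitney-type finiteness arguments \cite{fefferman}. We drop the index $n$.

Let $\Lambda$ be a large constant depending only on $K$ and $\X$. Call $t$ admissible for $i$ if some $\phi\in H$, supported in the closed ball $B(x_i,t)$, agrees with $u_i$ on $X_n$ and has $\|\phi\|\le\Lambda$. By (S1) and (S2), $2\Delta$ is admissible and very small radii are not. Choose an admissible $t_i\le2\Delta$ such that $t_i/2$ is not admissible, with a corresponding function $\phi_i$.

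Let $N$ be the dimension of the polynomials of degree at most $\lfloor\nu\rfloor$. We claim that there is no point $z$ with indices $i_0,\dots,i_N$ such that the distances $r_j=|x_{i_j}-z|$ satisfy
\begin{equation}\label{eq:chain}
0<r_j\le4t_{i_j},\qquad r_{j+1}\le r_j/2.
\end{equation}
Otherwise, some combination $u=\sum c_ju_{i_j}$ has a zero Taylor polynomial at $z$, with $\max|c_j|=c_{j^*}=1$. Let $i=i_{j^*}$ and $r=r_{j^*}$. The ball $B(x_i,r/8)$ contains no other $x_{i_j}$, so $\chi_{x_i,r/8}u$ agrees with $u_i$ on $X_n$. We have $\|u\|\le N+1$, and $|u|\le Cr^\nu$ on this ball by (S1). By (S2), the radius $r/8\le t_i/2$ is admissible if $\Lambda$ was taken large enough. This is a contradiction.

Now fix $y\in\R^p$ and consider the points $x_i\ne y$ with $|x_i-y|\le t_i$. Sort them into the shells $2^{a-1}<|x_i-y|\le2^a$, $a\in\mathbb Z$. At most $2N$ shells are occupied, since $N+1$ non-adjacent shells would give \eqref{eq:chain} with $z=y$.

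Let $Y_0$ be the set of these points in one shell. Its diameter is at most $4t_i$ for each $x_i\in Y_0$. Split $Y_j$ into $C_p$ parts of diameter at most $\operatorname{diam}(Y_j)/4$, and let $Y_{j+1}$ be the most populated part. If $|Y_0|>C_p^N$, then $Y_N$ has at least two points. Take $z\in Y_N$, and $x_{i_j}\in Y_j$ at distance at least $\operatorname{diam}(Y_j)/2$ from $z$. This gives \eqref{eq:chain}, so in fact $|Y_0|\le C_p^N$.

Thus the balls $B(x_i,t_i)$ have overlap at most $1+2NC_p^N$. By \eqref{eq:rep} and (S3),
\[
\sum\alpha_i^2=\Big\langle\hat s_n,\sum\alpha_i\phi_i\Big\rangle\le C\|\hat s_n\|\Big(\sum\alpha_i^2\Big)^{1/2}.
\]
Since $\|g_i\|=|\alpha_i|$, the lemma is proved. \qed

\subsection{The total motion of the sub-models}

Given times $2\le k_1<\dots<k_J\le n$ and a set $I$ of indices, define
\[
Q(I)=\sum_{j\le J}\ \sum_{i\in I,\,i\le k_j}\|g_{k_j,i}-g_{k_{j+1},i}\|^2,\qquad T(I)=\sum_{j<J}\ \sum_{i\in I,\,i\le k_j}\tau_{j,i},
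\]
where $g_{k_{J+1},i}=0$ and $\tau_{j,i}=1-\lambda_{k_j,i}^2/\lambda_{k_{j+1},i}^2$. Note that
\begin{equation}\label{eq:tau}
0\le\tau_{j,i}\le\min\big(1,\,2\log(\lambda_{k_{j+1},i}/\lambda_{k_j,i})\big).
\end{equation}

\begin{lemma}\label{lem:motion}
We have $Q(I)\le C\log^2(2+T(I))\|\hat s_n\|^2$, and also
\[
Q(I)\le2T(I)\|\hat s_n\|^2+\sum_{i\in I,\,i\le k_J}\alpha_{k_J,i}^2.
\]
\end{lemma}

\begin{proof}
Write $j$ for $k_j$ in subscripts, and let $f_j=\hat s_{k_j}$, $f_0=0$. Set $\ell_{j,i},u_{j,i},\lambda_{j,i},\alpha_{j,i}$ to zero if $j=0$ or $i>k_j$. The increments of $(f_j)$ are orthogonal. For $a\le b$, let $\zeta_{a,b,i}=\langle f_b-f_a,u_{b,i}\rangle$. Since $\ell_{b,i}-\ell_{a,i}$ vanishes on $X_{k_a}$, and by Lemma \ref{lem:bessel} applied to $f_b-f_a$,
\begin{equation}\label{eq:zeta}
\lambda_{b,i}\zeta_{a,b,i}=\lambda_{b,i}\alpha_{b,i}-\lambda_{a,i}\alpha_{a,i},\qquad\sum_i\zeta_{a,b,i}^2\le C\|f_b-f_a\|^2.
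\end{equation}
For $j<J$ and $i\le k_j$ we have $\langle u_{j,i},u_{j+1,i}\rangle=\lambda_{j,i}/\lambda_{j+1,i}$, whence
\[
\|g_{j,i}-g_{j+1,i}\|^2=\zeta_{j,j+1,i}^2+\tau_{j,i}\alpha_{j,i}^2.
\]
As $f_{j+1}-f_j\perp u_{j,i}$, both terms are at most $\tau_{j,i}\|\hat s_n\|^2$. This proves the second bound.

For the first bound, the terms $\zeta_{j,j+1,i}^2$ and those with $j=J$ add up to at most $C\|\hat s_n\|^2$. We estimate $\sum\tau_{j,i}\alpha_{j,i}^2$ by a Rademacher--Menshov decomposition. Let $T_j$ be the part of $T(I)$ coming from the times up to $j$. Mark $0$ and each $j$ with $\lfloor T_j\rfloor>\lfloor T_{j-1}\rfloor$. The marks are $0=a_0<\dots<a_N$, with $N\le T(I)$. If $a(j)$ is the last mark not exceeding $j$, then
\[
\alpha_{j,i}=\zeta_{a(j),j,i}+\lambda_{j,i}^{-1}\lambda_{a(j),i}\alpha_{a(j),i}.
\]
The first term vanishes at the marks. For $a_r<j<a_{r+1}$ (with $a_{N+1}=J$), it is at most $\|f_{a_{r+1}}-f_{a_r}\|$ in modulus, and the corresponding $\tau_{j,i}$ sum to less than $1$. Its total contribution is at most $\|\hat s_n\|^2$.

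Call $(a,b]$ a block if $a=a_{2^lr}$ and $b=a_{2^l(r+1)}$ for some integers $l,r\ge0$. There are at most $L=1+\log_2(1+N)$ levels $l$, and $(0,a(j)]$ is a disjoint union of at most $L$ blocks. By \eqref{eq:zeta} and Cauchy--Schwarz, the second term contributes, for each $i$, at most
\[
L\sum_{(a,b]:\,i\le k_b}\lambda_{b,i}^2\zeta_{a,b,i}^2\sum_{b\le j<J}\big(\lambda_{j,i}^{-2}-\lambda_{j+1,i}^{-2}\big)\le L\sum_{(a,b]}\zeta_{a,b,i}^2.
\]
Blocks of one level are disjoint. By \eqref{eq:zeta}, the sum over $i$ is at most $CL^2\|\hat s_n\|^2$.
\end{proof}

\subsection{The cost of an adaptive step}

If $\rho_n$ is fixed, let $\varrho_k=\Delta$. Otherwise let $\varrho_k$ be the least number $2^{-j}\Delta$ that is at least $\bar d(X_k)$. Put
\[
[x]_k=\min(|x|,\varrho_k),\quad W_k(x)=\sum_{i\le k}[x-x_i]_k^2,\quad V_k=\min_\X W_k,\quad M_k=\max_\X\hat\sigma_k.
\]
In both cases $w_{i,k}(x)\asymp[x-x_i]_k^2/W_k(x)$ on $\X$. Every $x$ is at distance at least $c$ from at least $ch_k^{-p}$ design points. To see this, use two fixed disjoint closed balls in $\X$ if $h_k$ is small, and the points $x_1,x_2$ otherwise. Hence
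\begin{equation}\label{eq:w}
ch_k^{-p}\le V_k/\varrho_k^2\le k,\qquad w_{i,k}\le Ch_k^p.
\end{equation}

A \emph{window} is the set of all steps sharing given values of $\varrho_k$ and $\lfloor\log_2(kV_k)\rfloor$. If $k<l$ lie in one window, then $l\le2k$ and $V_l\le2V_k$. Let $y$ minimize $W_l$. The triangle inequality for $[\cdot]=[\cdot]_k$ gives $W_l(x)\le2V_l+2l[x-y]^2$ and $k[x-y]^2\le2W_k(x)+2V_l$. Therefore
\begin{equation}\label{eq:W}
W_l\le28\,W_k\quad\text{on }\X.
\end{equation}

Fix $\eta$ and say adaptive for $\eta$-adaptive. The selection rule implies $\hat\sigma_k^2(x_{k+1})+\delta d_k\ge\max(\delta h_k,M_k^2)$. At an adaptive step it follows that
\begin{equation}\label{eq:adapt}
\hat\sigma_k^2(x_{k+1})\ge\eta\delta h_k,\qquad\hat\sigma_k(x_{k+1})\ge cM_k.
\end{equation}
A \emph{class} is the set of adaptive steps of one window sharing a value of $\lfloor\log_2M_k\rfloor$.

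\begin{lemma}\label{lem:cost}
Let $k$ be adaptive. Let $(v_i)_{i\le k}$ be either $(g_{k,i})$ or $(g_{k,i}-g_{l,i})$, where $l>k$ is in the class of $k$. Then
\[
d_k^{-2\nu}\le Ck^{-2m/p}D_k+CM_k^{-2}R^2,\qquad R^2=\sum_{i\le k}w_{i,k}(x_{k+1})\|v_i\|^2.
\]
\end{lemma}

\begin{proof}
Write $z=x_{k+1}$, $W=W_k(z)$ and $r=(W/k)^{1/2}$, and drop the index $k$ from $d,M,\varrho,[\cdot]$. Note that $r\le\varrho$. By Lemma \ref{lem:D}, it is enough to show that half of $X_k$ lies within $Cd$ of $z$, or that $M\le Cd^\nu R$.

Let $v_{ij}=v_i-v_j$, which vanishes on $X_k\setminus\{x_i,x_j\}$, and let
\[
\Phi(x)^2=\sum_{i,j\le k}[x-x_i]^2[x-x_j]^2v_{ij}(x)^2.
\]
We have $g_{l,i}(z)=0$ for $i\le k$. So \eqref{eq:var}, \eqref{eq:W} and \eqref{eq:adapt} give
\begin{equation}\label{eq:Phi}
\Phi\le CMW_k\ \text{ on }\X,\qquad\Phi(z)\ge cMW,\qquad\Phi=0\ \text{ on }X_k.
\end{equation}
Let $P_{ij}$ be the Taylor polynomial of $v_{ij}$ at $z$, as in (S1). For $t\le\Delta$, the convex set $B_t=\X\cap B(z,t)$ contains a ball of radius $ct$. By equivalence of norms, polynomials of degree at most $\nu+2$ satisfy
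\begin{equation}\label{eq:markov}
t\sup_{B_t}|\nabla P|\le C\sup_{B_t}|P|,\qquad\sup_{B_t}|P|^2\le Ct^{-p}\int_{B_t}|P|^2.
\end{equation}
Pairing with unit vectors, the same holds for polynomials with values in any Euclidean space. Let $L\ge1$ be a large constant.

\emph{Case 1: $Ld\le r$.} Take $t=Ld$ and $a_i=[z-x_i]/|z-x_i|$. On $B_t$ we have $W_k\le2W+2kt^2\le4W$. Since $t\le\varrho$, we also have $[x-x_i]\asymp a_i|x-x_i|$ with absolute constants, and $a_i|x-x_i|\le(L+1)[z-x_i]$. So the vector function
\[
F(x)=\big(a_ia_j\,v_{ij}(x)\,(x-x_i)\otimes(x-x_j)\big)_{i,j}
\]
satisfies $|F|\asymp\Phi$ on $B_t$. Replacing each $v_{ij}$ by $P_{ij}$ gives a polynomial $P$ with $|F-P|\le C_Ld^\nu WR$ on $B_t$, by (S1). Let $x_a$ be a design point nearest to $z$. By \eqref{eq:Phi} and \eqref{eq:markov},
\[
cMW\le|F(z)-F(x_a)|\le CL^{-1}MW+C_Ld^\nu WR.
\]
We now fix $L$ large enough to absorb the first term, and obtain $M\le Cd^\nu R$.

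\emph{Case 2: $Ld>r$ and $r<\varrho/2$.} At least half of the points have $[z-x_i]\le\sqrt2r<\varrho$. They lie within $\sqrt2Ld$ of $z$.

\emph{Case 3: $Ld>r\ge\varrho/2$.} Here $W_k\le k\varrho^2\le4W$ and $w_{i,k}(z)\asymp1/k$. Take $t=L'd$ with $L'$ much larger than $L$. We may assume $t\le\Delta$, as otherwise all points lie within $L'd$ of $z$. Since $\varrho/t\le2L/L'$, \eqref{eq:markov} shows that $B(x_i,\varrho)\cup B(x_j,\varrho)$ carries at most half of $\int_{B_t}P_{ij}^2$. Outside these two balls, $[x-x_i][x-x_j]=\varrho^2$. Integrating \eqref{eq:Phi} over $B_t$ and using (S1), we get
\[
\sum_{i,j}\sup_{B_t}P_{ij}^2\le Ck^2M^2+C_{L'}k^2d^{2\nu}R^2.
\]
Let $x_a$ be a design point nearest to $z$, and $x_b$ a nearest neighbour of $x_a$. Both lie within $(2L+1)d$ of $z$, because $\bar d(X_k)\le\varrho$. If $\{i,j\}\ne\{a,b\}$, then $v_{ij}$ vanishes at one of them, so
\[
|v_{ij}(z)|\le\frac C{L'}\sup_{B_t}|P_{ij}|+Cd^\nu(\|v_i\|+\|v_j\|).
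\]
For the remaining pair, write $v_{ab}=v_{aj}+v_{jb}$ with a third index $j$. Altogether,
\[
ck^2M^2\le\varrho^{-4}\Phi(z)^2\le\sum_{i,j}v_{ij}(z)^2\le C(L')^{-2}k^2M^2+C_{L'}k^2d^{2\nu}R^2.
\]
For $L'$ large, this gives $M\le Cd^\nu R$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fill}}

Write $D_{n+1}=A_n+G_n$, where $A_n$ collects the terms $d_k^{-2\nu}$ of the adaptive steps $k\le n$. The other indices have $d_k\ge ch_n$. By separation there are at most $Ch_n^{-p}$ of them, so
\begin{equation}\label{eq:G}
G_n\le Ch_n^{-2m}.
\end{equation}
It suffices to prove
\begin{equation}\label{eq:goal}
D_n\le Ch_n^{-2m}.
\end{equation}
Indeed, with $D_n\ge cn^{2m/p}$ and $h_n\ge cn^{-1/p}$, this gives $h_n\asymp n^{-1/p}$ and $D_n\asymp n^{2m/p}$. Lemma \ref{lem:D} then bounds $\|\hat s_n\|$.

In both cases below, we list the steps of a class up to time $n$ as $k_1<\dots<k_J$. We apply Lemma \ref{lem:cost} to each consecutive pair, and to $k_J$ alone. The norms $\|v_i\|^2$ that appear are exactly the terms of $Q$.

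\paragraph{Case (a).}
We may assume $\kappa<m$. Lemma \ref{lem:D} and \eqref{eq:moll}, with $t=D_n^{-1/(2m)}$, give $\|\hat s_n\|^2\le CD_n^{1-\kappa/m}$. By \eqref{eq:w} and \eqref{eq:adapt}, adaptive steps $k\le n$ satisfy
\[
w_{i,k}M_k^{-2}\le C\min(1,M_k^{-2}),\qquad M_k^2\ge cn^{-1/p}.
\]
The bounds on $w_{i,k}M_k^{-2}$, one for each class of a window, therefore sum to $O(\log n)$. As $\varrho_k\ge D_n^{-1/(2\nu)}$, \eqref{eq:w} shows that $O(\log D_n\log n)$ windows occur up to time $n$. Lemma \ref{lem:motion}, with $T\le n^2$, yields
\begin{equation}\label{eq:A}
A_n\le C\sum_{k\le n}k^{-2m/p}D_k+C(\log D_n)^5D_n^{1-\kappa/m}=o(D_n).
\end{equation}
For the first term we used $2m/p>1$ and $D_n\uparrow\infty$. Now \eqref{eq:goal} follows from \eqref{eq:G}.

\paragraph{Case (b).}
Here we only have $\|\hat s_n\|^2\le CD_n$, and the factors $\log n$ must be avoided when the design is concentrated. Take $\eta=1/2$. If $\bar x_k$ is the centroid of $X_k$, then $W_k(x)=V_k+k|x-\bar x_k|^2$, and $V_k$ is nondecreasing. The windows are intervals. Their last elements $n_1<n_2<\cdots$ satisfy
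\begin{equation}\label{eq:nj}
n_{j+1}\le2(n_j+1),\qquad n_j\ge c2^{j/2},
\end{equation}
since $kV_k\le\Delta^2k^2$. Let $\varepsilon_j=(A_{n_j}-A_{n_{j-1}})/D_{n_j}$.

\emph{Step 1: a bound on $\varepsilon_j$.} Let $n=n_j$. For $k$ in the $j$-th window, \eqref{eq:W} gives
\[
w_{i,k}(x)\le C\frac{|x-x_i|^2}{W_n(x)}\le C\Big(\frac1n+\frac{|x_i-\bar x_n|^2}{V_n}\Big).
\]
Let $I_t=\{i\le n:|x_i-\bar x_n|>t\}$, and let $Q^*(t)$ be the largest value of $Q(I_t)$ over the classes of this window. By \eqref{eq:adapt}, the factors $M_k^{-2}$, one for each class, sum to at most $C/h_n$. Hence
\begin{equation}\label{eq:eps}
\varepsilon_j\le Cn^{-2\nu/p}+\frac{C\log^2n}{nh_n}+\frac C{V_nh_n}\int_0^\Delta\frac{Q^*(t)}{D_n}\,t\,dt.
\end{equation}

We bound $T(I_t)$ for a given class. Call a consecutive pair $k<l$ of the class outer if one of $x_{k+1},\dots,x_l$ lies outside $B(\bar x_n,t/2)$. There are at most $4V_n/t^2$ outer pairs. Let $i\in I_t$, and let $k\ge i$ and $l$ be the ends of a string of non-outer pairs. Then $(1-\chi_{\bar x_n,t})\ell_{k,i}$ agrees with $\ell_{l,i}$ on $X_l$. So $\lambda_{l,i}\le Ct^{-\nu}\lambda_{k,i}$, by (S1) and (S2). Using \eqref{eq:tau} and $|I_t|\le V_n/t^2$,
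\[
T(I_t)\le\frac{V_n}{t^2}\Big(1+\frac{4V_n}{t^2}\Big)\big(1+2\log(Ct^{-\nu})\big).
\]
Since $V_n\ge V_{n_0}>0$, Lemma \ref{lem:motion} gives
\begin{equation}\label{eq:Qstar}
Q^*(t)\le C\log^2(2+V_n/t)\,D_n.
\end{equation}
By \eqref{eq:w}, $1/h_n\le CV_n^{1/p}\le Cn^{1/p}$. As $p\ge2$, we conclude that
\begin{equation}\label{eq:eps2}
\varepsilon_j\le Cn^{-c}+CV_n^{-1/2}\log^2(2+V_n),\qquad n=n_j.
\end{equation}

\emph{Step 2: $\varepsilon_j\to0$.} This follows from \eqref{eq:eps2} if $V_n\to\infty$. Suppose that $V_n$ is bounded. Then $h_n\ge c$. For $k<l$ we have $k|\bar x_l-\bar x_k|^2\le W_k(\bar x_l)\le V_l$. So $\bar x_l$ has a limit $x_\infty$, and $\sum_i|x_i-x_\infty|^2<\infty$.

Fix $t>0$. For large $n$, $I_t$ lies in the finite set $\{i:|x_i-x_\infty|>t/2\}$. Each such $x_i$ is isolated in the sequence, so comparison with a fixed bump shows that $\lambda_{k,i}$ increases to a finite limit. By \eqref{eq:tau}, $T(I_t)\to0$ as $j\to\infty$, uniformly over the classes. Moreover $(u_{k,i})_k$ is a Cauchy sequence, because $\langle u_{k,i},u_{l,i}\rangle=\lambda_{k,i}/\lambda_{l,i}$. The inequality
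\[
|\alpha_{l,i}|\le|\alpha_{k,i}|+\|\hat s_l\|\,\|u_{l,i}-u_{k,i}\|\qquad(k<l)
\]
then shows that $\alpha_{l,i}^2=o(D_l)$. By the second bound of Lemma \ref{lem:motion}, $Q^*(t)/D_n\to0$. Dominated convergence in \eqref{eq:eps}, justified by \eqref{eq:Qstar}, gives $\varepsilon_j\to0$.

\emph{Step 3: conclusion.} We have $(1-\varepsilon_j)D_{n_j+1}\le D_{n_{j-1}+1}+G_{n_j}-G_{n_{j-1}}$. Iterating from a large $j_0$ and using \eqref{eq:G},
\begin{equation}\label{eq:prod}
cn_j^{2m/p}\le D_{n_j}\le Ch_{n_j}^{-2m}\prod_{j_0<l\le j}(1-\varepsilon_l)^{-1}.
\end{equation}
By Step 2 and \eqref{eq:nj}, the product is $e^{o(j)}=n_j^{o(1)}$. Hence $V_{n_j}\ge ch_{n_j}^{-p}\ge n_j^{1-o(1)}$. Now \eqref{eq:eps2} and \eqref{eq:nj} show that $\sum\varepsilon_j<\infty$, so the product in \eqref{eq:prod} is bounded. Thus $h_n\asymp n^{-1/p}$ and $D_n\asymp n^{2m/p}$ along $(n_j)$. By monotonicity and \eqref{eq:nj}, this holds for all $n$. \qed

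\subsection{The influence of a distant design point}

Proposition \ref{prop:fill} still allows rare adaptive steps. To exclude them for rough $s$, we need $u_{n,i}$ to be small away from $x_i$, up to the boundary. Fix $0<\theta<1/2$. Write $\|\cdot\|_r$ for the norm of $H^r(\R^p)$, and let $\chi_0$ be smooth, compactly supported and equal to $1$ on $\X$.

\begin{lemma}\label{lem:weak}
Let $u=K*\mu+b$ be as in \eqref{eq:rep}. If $u$ vanishes on a finite subset of $\X$ with small fill distance $h$, then $\|\mu\|_{-m-1/2}+|b|\le Ch^\theta\|u\|$.
\end{lemma}

\begin{proof}
Let $H_0=\{f\in H:f=0\text{ on }\X\}$, and let $\Pi$ be the orthogonal projection of $H$ onto $H_0^\perp$. We first show, by Savar\'e's variational method of difference quotients \cite{savare}, that
\begin{equation}\label{eq:Pi}
\|\Pi f\|_{m+\theta}\le C\|f\|_{m+1/2}.
\end{equation}
For $y\in\X$ and $0<t\le1/2$, let $Uf(x)=f((1-t)x+ty)$. By convexity, $U$ preserves $H_0$. By \eqref{eq:S}, $S(\xi)\le(1+Ct)S((1-t)\xi)$, so $\|U\|\le1+Ct$. Its inverse is uniformly bounded. If $f$ is supported in a fixed ball, then $\|Uf-f\|\le C\min(\|f\|,t\|f\|_{m+1})$. With $f_0=f-\Pi f$, Pythagoras' theorem gives
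\[
\|Uf_0-f_0\|^2=\|(Uf-f)-U\Pi f\|^2-\|\Pi f\|^2\le Ct\|f\|\|f\|_{m+1}.
\]
The same bound follows for $\|U\Pi f-\Pi f\|^2$. Two centres $y,y'$ give maps that differ by the translation $t(y-y')$. Taking them antipodal on a fixed ball in $\X$, we get, for small $\omega\in\R^p$,
\[
\|\Pi f(\cdot+\omega)-\Pi f\|^2\le C|\omega|\,\|f\|\|f\|_{m+1}.
\]
This is trivial for the other $\omega$. The support condition can be dropped, since $\Pi f=\Pi(\chi_0f)$. If $f_j$ is the $j$-th dyadic frequency component of $f$, $j\ge0$, it follows that
\[
\|\Pi f_j\|_{m+\theta}^2\le C\|f_j\|^2\Big(1+\int\frac{\min(1,2^j|\omega|)}{|\omega|^{p+2\theta}}\,d\omega\Big)\le C4^{j\theta}\|f_j\|^2.
\]
As $\|f_j\|\le C2^{-j/2}\|f\|_{m+1/2}$, summing the norms proves \eqref{eq:Pi}.

Let $\tilde u$ be the Stein extension of $u|_\X$. By (S4) and (S1), $\|\tilde u\|_0\le Ch^m\|u\|$ and $\|\tilde u\|_m\le C\|u\|$. Hence $\|\tilde u\|_{m-\theta}\le Ch^\theta\|u\|$. Since $K*\mu\in H_0^\perp$ and $K*\mu+b\chi_0-\tilde u\in H_0$,
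\[
|\mu(f)+b\langle\chi_0,\Pi f\rangle|=|\langle\tilde u,\Pi f\rangle|\le Ch^\theta\|u\|\,\|f\|_{m+1/2}.
\]
In simple kriging $b=0$. In ordinary kriging $\mu(\chi_0)=0$ and $\Pi\chi_0\ne0$, so the choice $f=\chi_0$ bounds $|b|$. The bound on $\mu$ follows by duality.
\end{proof}

\begin{lemma}\label{lem:decay}
If $h_n$ is small, then $\sup_\X|u_{n,i}|\le Ch_n^\nu$. Moreover, each coordinate $\psi$ of $x\mapsto x-x_i$ satisfies
\[
\sup_\X|\psi u_{n,i}|\le Ch_n^{\nu+2\theta},\qquad\|\psi u_{n,i}\|_{L^2(\X)}\le Ch_n^{m+2\theta}.
\]
\end{lemma}

\begin{proof}
A point of $\X$ at distance $2h_n$ from $x_i$ lies within $h_n$ of another design point. So $X_n\setminus\{x_i\}$ has fill distance at most $4h_n$, and (S4) gives the first claim.

Write $u_{n,i}=K*\mu+b$. Let $\varphi$ be a Dirac mass in $\X$, or a density of unit norm in $L^2(\X)$. Define the measure $\mu'(f)=\int(f-\mathcal I_nf)\,d\varphi$. It annihilates $\mathcal S_n$, so $K*\mu'\perp\mathcal S_n$ and $b'=-\mathcal I_n(K*\mu')$ belongs to $\T$. The function $u'=K*\mu'+b'$ vanishes on $X_n$, and $\|u'\|^2=\int u'd\varphi$. By (S4), $\|u'\|\le Ch_n^\nu$ for a Dirac mass and $\|u'\|\le Ch_n^m$ for a density.

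Both $\psi u_{n,i}$ and $\psi u'$ vanish on $X_n$. Therefore
\begin{align*}
\int\psi u_{n,i}\,d\varphi&=\mu'(\psi u_{n,i})-\mu(\psi u')\\
&=\iint\big(\psi(y')-\psi(y)\big)K(y'-y)\,\mu(dy)\mu'(dy')+b\mu'(\psi)-b'\mu(\psi).
\end{align*}
The kernel of the double integral is stationary, and its spectral density is, up to a unimodular factor, a partial derivative of $S$. By \eqref{eq:S}, this integral is at most $C\|\mu\|_{-m-1/2}\|\mu'\|_{-m-1/2}$ in modulus. Also $|\mu(\psi)|=|\mu(\chi_0\psi)|\le C\|\mu\|_{-m-1/2}$, and likewise for $\mu'$. Lemma \ref{lem:weak}, applied to $u_{n,i}$ and $u'$, bounds the whole expression by $Ch_n^{2\theta}\|u'\|$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
By Proposition \ref{prop:fill} and \eqref{eq:w}, $V_n\asymp n$, so $w_{i,n}(x)\le C|x-x_i|^2/n$. Then \eqref{eq:var} and Lemmas \ref{lem:bessel} and \ref{lem:decay} give
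\begin{equation}\label{eq:final}
M_n^2\le Cn^{-1}h_n^{2\nu+4\theta}\|\hat s_n\|^2,\qquad\|\hat\sigma_n\|_{L^2(\X)}^2\le Cn^{-1}h_n^{2m+4\theta}\|\hat s_n\|^2.
\end{equation}
By Proposition \ref{prop:fill} again, $M_n\le Ch_n^{2\theta}e_n(s)$. The selection rule gives
\begin{equation}\label{eq:gap}
1-d_n/h_n\le M_n^2/(\delta h_n),
\end{equation}
which is $O(h_n^{4\theta-1})$. Taking $\theta$ close to $1/2$ proves the first two claims.

Finally, $2q_n=\min_{k<n}d_k$. For any $\eta$, all but finitely many $k$ satisfy $d_k\ge(1-\eta)h_k$, and $h_n\downarrow0$. So $2q_n\ge(1-\eta)h_n$ for large $n$, and $\limsup h_n/q_n\le2$. The reverse inequality is \cite[Theorem 1.1]{pz}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:var}]
By \eqref{eq:var}, \eqref{eq:w}, Lemmas \ref{lem:bessel} and \ref{lem:decay} and Proposition \ref{prop:fill},
\[
M_n^2\le Ch_n^{p+2\nu}\|\hat s_n\|^2\le Ce_n(s)^2.
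\]
Each adaptive step in $(n/2,n]$ contributes at least $cn^{2\nu/p}$ to $A_n$, and $A_n=o(n^{1+2\nu/p})$ by \eqref{eq:A}. So there are $o(n)$ of them. Summing over dyadic ranges gives the same bound for the first $n$ steps.

If $\kappa>1/2$, we may assume $1/2<\kappa<m$. Then $M_n^2\le Ch_n^{2\kappa}=o(h_n)$, and we conclude from \eqref{eq:gap} as before.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $f\in H$, (S4) applied to $f-\hat s_n$ gives
\[
\err_n\le C\sup_\X|s-f|+Ch_n^m(\|f\|+\|\hat s_n\|).
\]
With Proposition \ref{prop:fill}, this proves $\err_n\le Ce_n(s)$.

The rest uses the classical Bernstein argument (see \cite{wenzel} for kernel interpolation). Let $v\in\mathcal S_n$. For $t<q_n/\Delta$, the sets $x_i+t(\X-x_i)\subset\X$ are disjoint. The scaled Sobolev inequality on them, with \eqref{eq:bump}, yields
\[
cq_n^{2\nu}\|v\|^2\le\sum_iv(x_i)^2\le Ct^{-p}\|v\|_{L^2(\X)}^2+Ct^{2\nu}\|v\|^2.
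\]
Take for $t$ a small multiple of $q_n$. By Theorem \ref{th:fixed}, $q_n\asymp n^{-1/p}$, so $\|v\|\le Cn^{m/p}\|v\|_{L^2(\X)}$. Put $a_j=2^{jm/p}\err_{2^j}$ and $v_j=\hat s_{2^j}-\hat s_{2^{j-1}}$. As $v_j(x_1)=0$,
\[
2^{jm/p}\|v_j\|_{L^2(\X)}+\|v_j\|+\|v_j\|_{H^m(\X)}\le C(a_j+a_{j-1}).
\]
In (i), interpolation shows that $\sum v_j$ converges in $H^{r'}(\X)$. Since $\hat s_{2^j}\to s$ in $L^2(\X)$, this proves the claim.

In (ii) we have $\sum a_j=\infty$, for otherwise $\hat s_{2^j}$ would converge to $s$ in $H^m(\X)$. By the Abel--Dini theorem, $\sum_ja_j/\sum_{l\le j}a_l=\infty$. Hence $\sum_{l\le j}a_l\le j^2a_j$ for infinitely many $j$. For these $j$ and $n=2^j$, we get $\|\hat s_n\|\le Cj^2n^{m/p}\err_n$. By \eqref{eq:final},
\[
\|\hat\sigma_n\|_{L^2(\X)}\le Cn^{-1/2-2\theta/p}(\log n)^2\,\err_n,
\]
and it remains to choose $2\theta>\beta$.
\end{proof}

\end{document}
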